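# LEARNING A SADDLE POINT AT THE COST OF CHECKING ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A saddle point of a zero-sum turn game can be checked on its *restricted set*: the states that are reachable when only one player deviates. We show that a saddle point can also be *found* with exploration linear in the size of such sets. Let $\kappa$ bound the restricted sets of near-optimal policies over all subgames, and suppose that a class $\Pi$ contains a policy that is optimal at every state. Given a simulator with resets, our algorithm finds and certifies a pure $\epsilon$-saddle point of a stochastic turn game. Up to logarithmic factors, it uses $\kappa\log|\Pi|$ times a polynomial in the horizon, the number of actions and $1/\epsilon$ samples. The bound does not depend on the number of states or on the restricted sets of poor policies, and it needs no value-function class or action gap. For deterministic games, any learner with a mistake bound can replace $\Pi$, and the running time is then also nearly linear in $\kappa$. On uniform trees with $N$ states and a short description of optimal play, exploration falls to $N^{1/2+o(1)}$. Lower bounds show that the product $\kappa\log|\Pi|$ is optimal up to logarithms, and that neither hypothesis can be imposed at the initial state alone.

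## 1 INTRODUCTION

We consider two-player zero-sum turn games that are too large to enumerate. The goal is a pair of policies $(\sigma_1,\sigma_2)$, together with evidence that

$$\max_x J(x,\sigma_2)-\min_y J(\sigma_1,y)\le\epsilon, \tag{1}$$

where $J$ is the payoff of the first player and $x,y$ range over all policies.

Anonymous (n.d.) observed that a Bellman equation restricted to the states reachable by unilateral deviations provides such evidence. Their saddle-point exploration (SPE) algorithm tests a candidate on this set and uses the samples to update the candidate, which may be a neural network. In their experiments it often explores a shrinking fraction of the states as the game grows. Their theorems establish termination for tabular updates, without quantifying the saving, and they leave open which games permit large savings.

A small restricted set is not enough by itself. On an alternating binary tree with $N$ states, every restricted set has $O(\sqrt N)$ states. Yet every randomized solver needs $\Omega(N^{0.753})$ queries in the worst case (Saks & Wigderson, 1986; Santha, 1995). We show that generalization across states closes this gap between checking and finding.

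Our main contribution is an algorithm for stochastic games with sample complexity

$$\widetilde O\big(\kappa_\epsilon\cdot\log|\Pi|\cdot\mathrm{poly}(H,A,1/\epsilon)\big) \tag{2}$$

(Theorem 2). Here $H$ is the horizon and $A$ bounds the number of actions. The class $\Pi$ is any finite class that contains an everywhere-optimal policy. The parameter $\kappa_\epsilon$ is the size of the largest restricted set, in any subgame, of a policy whose actions are $\epsilon$-optimal. For a network, $\log|\Pi|$ is at most the number of bits in its weights. The algorithm need not know $\kappa_\epsilon$, and its certificate remains valid if $\Pi$ is badly chosen.

There are two obstacles. First, a poor candidate may have a restricted set exponentially larger than $\kappa_\epsilon$, so that even one complete test is too expensive. We interrupt such a test and use a random branch of it to locate a deeper subgame in which the candidate fails. Second, with noisy samples, showing that an action is wrong requires better accuracy further down the game, and this requirement compounds with the horizon. We avoid it by making the surviving policies play one another, with scores on which an optimal policy cannot lose in expectation.

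The second contribution is a computationally efficient version for deterministic games, which accepts any mistake-bounded learner (Theorem 1). The third is a set of lower bounds (Theorem 3). One of them shows that representing a restricted fixed point, although sufficient for checking, can leave a quadratic cost for learning.

### RELATED WORK

*Certificates and search.* Knuth & Moore (1975) showed that alpha-beta search with perfect move ordering visits about $\sqrt N$ nodes of a uniform tree. Zhang & Sandholm (2020) defined certificates for extensive-form games and proved that finding one can take time exponential in the size of the smallest. Best-response oracles do not remove the difficulty in general (Hazan & Koren, 2016; Zhang & Sandholm, 2024). Wu et al. (2023) study empirically a solver that retrains its network during search.

*Function approximation.* Jin et al. (2022) learn Markov games using value-function classes with completeness properties and bounded Bellman eluder dimension. Cui & Du (2022) identified coverage of unilateral deviations as the relevant condition for offline learning, where the data are supplied. For one player, Mhammedi et al. (2024) use resets under $Q^*$-realizability and coverability. If both players are controlled, the coverability of a deterministic uniform tree is of order $N$. Li (2026) proves superpolynomial lower bounds under policy realizability in a different reset model. We know of no earlier guarantee that is linear in the restricted sets of near-optimal play.

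*Borrowed ideas.* We use halving (Littlestone, 1988) and the reuse of one sampled graph to evaluate many policies (Kearns et al., 1999). Finding counterexamples by descending to subproblems is familiar from learning self-reducible functions (Bshouty et al., 1996). Sampling opponents from a population appears in Grigoriadis & Khachiyan (1995) and Cai (2007). Applied directly, that idea gives an equilibrium only within $\Pi$, and it pays for the restricted sets of poor members of $\Pi$.

## 2 ZERO-SUM TURN MARKOV GAMES

The finite state space is divided into layers $0,\dots,H-1$. Each state $s$ is owned by $\mathsf P_1$ or $\mathsf P_2$ and has at most $A$ actions. A *move* $z=(s,a)$ produces a random reward $r$ and a random successor $s'$. The successor is a state in the next layer or the end of the game, denoted $\bot$. Different histories may reach the same state.

Rewards are paid to $\mathsf P_1$, are nonnegative, and sum to at most one along every play. Adding a layer if necessary, we assume that layer $0$ contains a single move $z_0$.

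A *sample* is an independent draw of $(r,s')$ for a move at a previously observed state. Observing a state reveals its owner and its actions.

### 2.1 Policies and values

A policy for a player selects an action at each of that player's states. A *joint policy* $f=(f_1,f_2)$ selects an action $f(s)$ at every state.

Let $J_s(x,y)$ be the expected return from $s$ when $\mathsf P_1$ follows $x$ and $\mathsf P_2$ follows $y$. Let $J_z(x,y)$ be the expected return when $z$ is played first. The corresponding minimax values are $V^*(s)$ and $Q^*(z)$.

An action $a$ is *$\epsilon$-optimal* at $s$ if $|Q^*(s,a)-V^*(s)|\le\epsilon$. A policy is *$\epsilon$-greedy* if all its actions are $\epsilon$-optimal.

### 2.2 Saddle points

A pair is an *$\epsilon$-saddle point* if (1) holds with $J=J_{z_0}$. Each policy then secures the value of the game up to $\epsilon$. Freezing one policy leaves a finite-horizon Markov decision process, so such guarantees also hold against randomized and history-dependent opponents.

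## 3 RESTRICTED SETS

For a policy $x$ of either player, let $R(z,x)$ be the set of states reachable after $z$ when that player follows $x$ and the other player is free. Apart from the initial state, the restricted set of Anonymous (n.d.) is $R(z_0,\sigma_1)\cup R(z_0,\sigma_2)$. Our size parameter is

$$\kappa_\epsilon:=\max\big\{1,\ |R(z,x)| : z\text{ is a move and }x\text{ is an }\epsilon\text{-greedy policy of either player}\big\}. \tag{3}$$

It can be exponentially smaller than the restricted sets of other policies. For example, give each mover in an alternating binary tree a third action that wins immediately. Then $\kappa_\epsilon=O(1)$ for $\epsilon<1$, while a policy that never takes this action reaches exponentially many states.

We need an approximate form of the restricted fixed-point theorem of Anonymous (n.d.). Let $v$ be a function on states with values in $[0,1]$, put $v(\bot)=0$, and define

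$$q(z):=\mathrm E[r+v(s')\mid z]. \tag{4}$$

Given a joint policy $\sigma$, call a state $s$ *$\eta$-consistent* if both of the following hold:

- $|q(s,\sigma(s))-v(s)|\le6\eta$;
- no value $q(s,a)$ is better than $v(s)$ for the owner of $s$ by more than $6\eta$.

Given a move $z$ and a set of states $D_i$, the *active moves* for $\mathsf P_i$ are $z$, the moves $(s,\sigma(s))$ at states of $D_i$ owned by $\mathsf P_i$, and all moves at the other states of $D_i$.

**Lemma 1 (Approximate restricted fixed point).** *Suppose that, for $i=1,2$, every state of $D_i$ is $\eta$-consistent, and every active move for $\mathsf P_i$ leaves $D_i\cup\{\bot\}$ with probability at most $\eta$. Then, however $\sigma_i$ is defined outside $D_i$,*

$$J_z(\sigma_1,y)\ge q(z)-7(H-1)\eta,\qquad J_z(x,\sigma_2)\le q(z)+7(H-1)\eta\qquad\text{for all }x,y.$$

The next lemma lets us learn from a test that has grown too large.

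**Lemma 2 (Large restricted sets contain errors).** *Let $x$ be a policy, and let $U$ be a set of states at which every action prescribed by $x$ is $\epsilon$-optimal. At most $\kappa_\epsilon$ states can be reached after a move $z$ by paths that are consistent with $x$ and stay in $U$.*

Both lemmas are proved in Appendix A.1.

## 4 SADDLE-POINT EXPLORATION WITH DESCENT

The algorithm runs in phases. Each phase fixes a candidate $\sigma$, a size budget $K$, and a rule that declares states *balanced* or *unbalanced*. Sections 4.1 and 4.2 specify the candidate and the rule. Phase $k$ uses the confidence parameter

$$\ell=\big\lceil C\log\big(2kKAH/(\epsilon\delta)\big)\big\rceil,$$

where $C$ is a large absolute constant. For deterministic games, $\epsilon$ is omitted from this formula.

**Test$(z)$.** For $i=1,2$, start with $D_i=\emptyset$ and sample the active moves for $\mathsf P_i$. Add each new successor to $D_i$ and record the move that produced it. These records give each state a *discovery path* from $z$. There are three outcomes:

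- If an unbalanced state is found, the test fails and reports that state.
- If $|D_i|$ reaches $2K$, the test fails by *overflow*.
- If all active moves for both players have been processed, the test passes.

The *overflow list* of an interrupted search is formed by drawing $\ell$ of its discovered nodes, independently and uniformly, and taking all states on their discovery paths.

**Algorithm 1** Saddle-point exploration with descent

```
 1: K ← 1
 2: loop                                            ▷ one phase
 3:    form the candidate σ and set z ← z₀
 4:    if Test(z) passes then return σ
 5:    repeat
 6:       if the test of z overflowed then L ← its overflow list
 7:       else let s be the unbalanced state that it reported
 8:          deterministic game: L ← {s}
 9:          stochastic game: run Duel(s); if it shrinks W, start
             a new phase, otherwise L ← the list that it returns
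10:       test every move at every state of L
11:       if one of these tests fails then z ← its move
12:    until all tests in line 10 pass
13:    deterministic game: if σ is incorrect at a state of L,
       give that counterexample to the learner and start a new phase
14:    K ← 2K
```

Every state in $L$ lies in a later layer than $z$. The inner loop therefore runs at most $H$ times per phase.

### 4.1 Deterministic games

Call an action *correct* if it is optimal. Alternatively, fix an order on the actions and call only the first optimal action correct. Under either convention, let $\kappa$ be (3) with the maximum taken over policies whose actions are all correct. The second convention can give a much smaller $\kappa$ when there are many ties.

A *learner* maintains a joint policy $\sigma$. A *counterexample* is a state $s$ at which $\sigma(s)$ is incorrect, together with the vector $Q^*(s,\cdot)$. The learner has *mistake bound* $M$ if every sequence of counterexamples to its successive policies has length at most $M$. Two standard examples are the following.

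- Suppose $\Pi$ contains an everywhere-correct policy. Take the plurality vote of $\Pi$, and after each counterexample delete the policies that voted for the incorrect action. At least a $1/A$ fraction is deleted each time, so $M\le A\ln|\Pi|$.
- Suppose a unit vector scores every correct action above every incorrect action at the same state by $\rho$, using features of norm at most one. Then the perceptron has $M\le4/\rho^2$ (Novikoff, 1962).

The candidate is the learner's current policy. We take $v(s)=J_s(\sigma_1,\sigma_2)$, so each value of $v$ or $q$ costs one play. A state is balanced if $\sigma(s)$ is a best action for its owner under $q(s,\cdot)$. Test samples each active move once. When line 13 is reached, Lemma 1 gives $q=Q^*$ at all states of $L$, so correctness can be decided there.

**Theorem 1 (Algorithm 1 for deterministic games).** *Every pair returned by Algorithm 1 is an exact saddle point. If the learner has mistake bound $M$, then with probability at least $1-\delta$ the algorithm returns after*

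$$O\Big(\kappa\,(M+1)\,A^2H^3\log\frac{\kappa(M+2)AH}{\delta}\Big)$$

*samples, policy evaluations and table operations, together with at most $M$ updates of the learner.*

The proof is in Appendix A.2.

### 4.2 Stochastic games

Fix $\epsilon,\delta\in(0,1)$ and set

$$\Delta=\frac\epsilon6,\qquad\eta=\frac{\Delta}{7H},\qquad\gamma=\frac{\Delta\eta}{6A}.$$

**Assumption 1 (Policy realizability).** The finite class $\Pi$ contains a joint policy $\pi^*$ such that, for some $\xi\le\gamma/4$,

$$J_s(\pi_1^*,y)\ge V^*(s)-\xi,\qquad J_s(x,\pi_2^*)\le V^*(s)+\xi\qquad\text{for all }s,x,y.$$

An everywhere-optimal policy satisfies this with $\xi=0$.

**The candidate.** The algorithm keeps a set $W\subseteq\Pi$ of surviving policies, initially $\Pi$, and gives up if $W$ becomes empty. For independent uniform $f,g\in W$, define

$$v(s)=\mathrm E\,J_s(f_1,g_2),\qquad q(z)=\mathrm E\,J_z(f_1,g_2).$$

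These functions satisfy (4). The first time a phase needs the values at a state $s$, it computes and stores estimates $\hat v(s)$ and $\hat q(s,a)$. Each estimate averages $O(\ell/\eta^2)$ plays with fresh $f,g$, which gives accuracy $\eta$ except with probability $2^{-\ell}$.

Let $\sigma(s)$ be a best action for the owner of $s$ under $\hat q(s,\cdot)$, with ties broken by a fixed rule. We say that

- the state $s$ is *balanced* if $|\hat v(s)-\hat q(s,\sigma(s))|\le4\eta$;
- the action $a$ is *flagged* at $s$ if $|\hat q(s,a)-\hat q(s,\sigma(s))|>4\Delta$.

Test processes an active move by sampling it until $\lceil\ell/\eta\rceil$ consecutive samples reveal no new state. The returned policies are the tables of $\sigma_i$ on $D_i$, extended arbitrarily.

**Guarded opponents.** A member of $W$ may have a very large restricted set, so we modify it before using it as an opponent. After a given starting move, the *guarded strategy* $\tilde g_i$ follows $g_i$ until $g_i$ prescribes a flagged action or the other player takes one. From that moment it follows $\sigma_i$. In particular, it never takes a flagged action itself.

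A *sweep* from $z$ against $\tilde g_i$ builds a sampled graph. A node consists of a state and a bit recording whether the switch to $\sigma_i$ occurred before arrival. Draw one sample for $z$. At each node reached, draw one sample for the action of $\tilde g_i$ if $\mathsf P_i$ owns the state, and one sample for every action otherwise. Equal nodes are merged. The sweep overflows if it reaches $2HK$ nodes. Otherwise, every policy of the other player determines a path through the graph, and hence a return.

**Duel$(s)$.** Suppose $\mathsf P_1$ owns $s$. If $\mathsf P_2$ does, exchange the players and negate the returns. Run $\lceil C\ell/\gamma^2\rceil$ independent rounds. In each round, draw independent uniform $g,g'\in W$ and perform two sweeps for every action $a$ at $s$:

- Sweep from $(s,a)$ against $\tilde g_2'$, and let $X_a(f)$ be the return when $\mathsf P_1$ follows $f_1$.
- Sweep from $(s,a)$ against $\tilde g_1$, and let $Y_a(f)$ be the return when $\mathsf P_2$ follows $f_2$.

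Every $f\in W$ receives the following scores, of which there are at most $A+2$:

$$G^a(f)=X_a(f)-Y_a(f),\qquad G^+(f)=X_{f(s)}(f)-Y_{\sigma(s)}(f),\qquad G^-(f)=X_{g(s)}(f)-Y_{g(s)}(f). \tag{5}$$

The duel then ends in one of three ways.

1. If any sweep overflows, stop immediately and return its overflow list.
2. Otherwise, mark each $f$ for which the average over rounds of some score is below $-\gamma$. If at least $\gamma|W|$ policies are marked, delete them from $W$.
3. Otherwise, leave $W$ unchanged. For each $a$, run $\lceil\ell/\gamma\rceil$ plays of $(f_1,g_2)$ from $(s,a)$, with fresh independent uniform $f,g\in W$. Return the states at which these plays first take a flagged action after $(s,a)$.

**Theorem 2 (Algorithm 1 for stochastic games).** *With probability at least $1-\delta$, both of the following hold.*

1. *Whether or not Assumption 1 holds, any pair returned by Algorithm 1 is an $\epsilon$-saddle point.*
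2. *Under Assumption 1, the algorithm returns two tables with at most $4\kappa_\epsilon$ entries each. With $d=1+\ln|\Pi|$, the number of samples is*

$$O\Big(\kappa_\epsilon\,d\;\frac{A^5H^8}{\epsilon^8}\,\log^2\frac{2\kappa_\epsilon dAH}{\epsilon\delta}\Big).$$

The proof is in Appendix A.3. Each score in (5) has expectation at least $-2\xi$ for $\pi^*$, however inaccurate the candidate is. The scores detect three different weaknesses of the other survivors. The score $G^+$ detects a poor choice at $s$. The score $G^-$ detects that the policies choosing an action play better after it than the rest do. The scores $G^a$ detect later blunders. At an unbalanced state, either one of these weaknesses is detected or the candidate fails in a deeper subgame. The same tolerances serve at every depth, so errors do not compound during the descent.

**Corollary 1 (Alternating games).** *Suppose the players alternate and each move has at most $c$ successors. Then $\kappa_\epsilon\le H(c\sqrt A)^{H-1}$. Under Assumption 1, on the complete tree with these parameters, Algorithm 1 explores a fraction*

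$$\widetilde O\big(A^{-H/2}\,d\cdot\mathrm{poly}(H,A,1/\epsilon)\big)$$

*of the states. On a complete deterministic tree with fixed $A\ge2$ and $N$ states, a learner with $M=N^{o(1)}$ yields an exact saddle point after $N^{1/2+o(1)}$ samples, for fixed $\delta$.*

*Proof.* At distance $t$ from a move, a frozen policy admits at most $c^tA^{\lceil(t-1)/2\rceil}\le(c\sqrt A)^t$ states. The complete tree has at least $c^{H-1}A^{H-2}$ states. Apply Theorems 1 and 2. ∎

## 5 LOWER BOUNDS

Say that an algorithm *solves* a family of games with $T$ samples if, on every member, it uses at most $T$ samples and returns a $1/4$-saddle point with probability at least $2/3$. The algorithm may know the family and the class $\Pi$.

**Theorem 3 (Tightness and necessity).** *Let $n\ge4$ and $1\le m\le n$ be powers of two. There are families of deterministic games, with $A=2$ and $H=O(\log n)$, that have the following properties.*

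1. *Every member has $\kappa_\epsilon=O(n\log n)$ for all $\epsilon$. One class with $\log|\Pi|=O(m\log n)$ contains an everywhere-optimal policy for each member. Solving the family requires $T\ge mn/6$.*
2. *Every member has $\kappa_\epsilon=O(n\log n)$ for all $\epsilon$. One class with $|\Pi|=n$ contains, for each member, a saddle point that is greedy for a restricted fixed point. Solving the family requires $T\ge n^2/10$.*
3. *In every member, each $1/4$-greedy policy $x$ has $|R(z_0,x)|=O(\log n)$. One class with $|\Pi|=n$ contains an everywhere-optimal policy for each member. Solving the family requires $T\ge2n/3-1$.*

Part 1 matches (2) up to logarithmic factors, for constant $\epsilon$ and $\log|\Pi|$ up to the order of $\kappa_\epsilon$. Part 2 shows that Assumption 1 cannot be imposed only at the initial state. Part 3 shows that the maximum over subgames in (3) cannot be dropped. It is a version of the obstruction of Zhang & Sandholm (2020, Theorem 6.6). The proofs are in Appendix A.4.

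## 6 CONCLUSIONS AND OUTLOOK

Two quantities together bound the exploration needed to solve a turn game: the size of the restricted sets of near-optimal play, and the description length of optimal play. The explored fraction vanishes whenever their product, multiplied by the remaining factors in Theorem 2, is small relative to the state space. This condition is tight in the worst-case sense of Theorem 3. It is not a characterization of individual games, and we do not claim that it holds for any particular board game.

The exponents of $H$, $A$ and $1/\epsilon$ in Theorem 2 are large, and we have not optimized them. The stochastic algorithm also enumerates $\Pi$, so its guarantee concerns samples and not time. Improving these aspects, and removing resets, are natural next steps.

## REFERENCES

Anonymous. Reinforcement learning for saddle-point equilibria without full state exploration. Manuscript under double-blind review, n.d.

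N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 1996.

J.-Y. Cai. $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *J. Comput. Syst. Sci.*, 2007.

Q. Cui and S. S. Du. When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522, 2022.

M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

C. Jin, Q. Liu, and T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. *ICML*, 2022.

M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

D. Knuth and R. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 1975.

G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

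N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

A. Novikoff. On convergence proofs on perceptrons. *Symp. Mathematical Theory of Automata*, 1962.

M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

M. Santha. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 1995.

T.-R. Wu, H. Guei, T. H. Wei, C.-C. Shih, J.-T. Chin, and I-C. Wu. Game solving with online fine-tuning. arXiv:2311.07178, 2023.

B. H. Zhang and T. Sandholm. Small Nash equilibrium certificates in very large games. arXiv:2006.16387, 2020.

B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024.

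## A TECHNICAL APPENDIX

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $e_h=7(H-1-h)\eta$. We show by backward induction that every active move $z'$ for $\mathsf P_1$ in layer $h$ satisfies $J_{z'}(\sigma_1,y)\ge q(z')-e_h$. In the last layer, equality holds by (4).

For an earlier layer, consider a successor $s'\ne\bot$ of $z'$. If $s'\in D_1$, the move taken at $s'$ is active. By consistency, its $q$-value is at least $v(s')-6\eta$, whichever player owns $s'$. Hence

$$J_{s'}(\sigma_1,y)\ge v(s')-6\eta-e_{h+1}.$$

If $s'\notin D_1$, which happens with probability at most $\eta$, then $J_{s'}(\sigma_1,y)\ge v(s')-1$. Taking expectations and using (4) gives

$$J_{z'}(\sigma_1,y)\ge q(z')-7\eta-e_{h+1}=q(z')-e_h.$$

The argument for $\mathsf P_2$ is symmetric. ∎

*Proof of Lemma 2.* Let $x^\circ$ agree with $x$ on $U$ and be optimal elsewhere. Then $x^\circ$ is $\epsilon$-greedy, and all the paths in question are consistent with it. Their endpoints therefore lie in $R(z,x^\circ)$. ∎

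The same proof applies with "correct" in place of "$\epsilon$-optimal" and $\kappa$ in place of $\kappa_\epsilon$.

### A.2 Proof of Theorem 1

Balanced states are $0$-consistent. If Test$(z)$ passes, Lemma 1 with $\eta=0$ shows that $\sigma$ is a saddle point after $z$ and that $q(z)=Q^*(z)$. This proves the first claim and justifies line 13.

Suppose line 13 is reached, and consider the last list $L$.

If $L=\{s\}$ for an unbalanced state $s$, then $\sigma(s)$ is not a best action under $q(s,\cdot)=Q^*(s,\cdot)$. So $s$ is a counterexample.

Otherwise, $L$ is an overflow list. If $K\ge\kappa$, Lemma 2 shows that at least half of the $2K$ discovery paths contain a state at which $\sigma$ is incorrect. The list misses all such states with probability at most $2^{-\ell}$. Phase $k$ forms at most $H$ lists, and $H2^{-\ell}\le\delta/(2k^2)$. Thus, with probability at least $1-\delta$, line 14 is executed only when $K<\kappa$.

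On this event, $K<2\kappa$ throughout. A test costs $O(KAH)$ and a phase performs $O(AH^2\ell)$ tests, so a phase costs $O(KA^2H^3\ell)$. At most $M+1$ phases end in a counterexample or a return. The remaining phases double $K$, and their budgets sum to $O(\kappa)$. The bound follows. ∎

### A.3 Proof of Theorem 2

Fix a phase. For the analysis, imagine that the estimates at all states are drawn independently when the phase begins and are revealed when first needed. This does not change the distribution of the run. The complete table determines $\sigma$ and the flags everywhere, and all other sampling is independent of it. Lemmas 3–5 are conditional on this table.

Call a move $z$ *good* if

$$J_z(\sigma_1,y)\ge\hat q(z)-\Delta\quad\text{and}\quad J_z(x,\sigma_2)\le\hat q(z)+\Delta\qquad\text{for all }x,y. \tag{6}$$

Call a state good if all its moves are good, and *bad* otherwise.

**Lemma 3 (Overflow locates a bad state).** *If $K\ge\kappa_\epsilon$, the overflow list of a test or sweep contains a bad state with probability at least $1-2^{-\ell}$.*

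*Proof.* By (6), a good move has $|\hat q(z)-Q^*(z)|\le\Delta$. At a good state, an unflagged action is therefore within $4\Delta+2\Delta=\epsilon$ of optimal. We apply Lemma 2 with $U$ the set of good states.

In a test, the frozen player follows $\sigma_i$, which is never flagged. So at most $\kappa_\epsilon$ of the $2K$ discovery paths stay in $U$.

For a sweep against $\tilde g_i$ and $1\le t\le H$, define a policy $x_t$ as follows. In layers before $t$, it follows $g_i$ when that action is unflagged, and $\sigma_i$ otherwise. From layer $t$ onward, it follows $\sigma_i$. No $x_t$ takes a flagged action.

A discovery path with no switch is consistent with $x_H$. A path with a switch in layer $t$, where $1\le t\le H-1$, is consistent with $x_t$. So at most $\kappa_\epsilon+(H-1)\kappa_\epsilon$ of the $2HK$ nodes have discovery paths that stay in $U$.

In both cases, each sampled path contains a bad state with probability at least $1/2$. ∎

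In the next two lemmas, imagine that sweeps continue past their size limit. This changes no score in a duel without overflow. A path through a sweep uses one independent sample per layer. Hence, conditionally on $g,g'$, every fixed $f$ satisfies

$$\mathrm E\,X_a(f)=J_{(s,a)}(f_1,\tilde g_2'),\qquad\mathrm E\,Y_a(f)=J_{(s,a)}(\tilde g_1,f_2). \tag{7}$$

By symmetry, we assume that $\mathsf P_1$ owns $s$.

**Lemma 4 (The optimal policy is safe).** *Under Assumption 1, every score $G$ in (5) has $\mathrm E\,G(\pi^*)\ge-2\xi$.*

*Proof.* Condition on $g,g'$. By (7) and Assumption 1, for every action $a$,

$$\mathrm E\,X_a(\pi^*)\ge Q^*(s,a)-\xi,\qquad\mathrm E\,Y_a(\pi^*)\le Q^*(s,a)+\xi.$$

This proves the claim for $G^a$ and $G^-$. For $G^+$, use also

$$\mathrm E\,X_{\pi^*(s)}(\pi^*)\ge V^*(s)-\xi\ge Q^*(s,\sigma(s))-\xi.\qquad∎$$

Now consider a play of $(f_1,g_2)$ from $(s,a)$, with independent uniform $f,g\in W$. Let $p_a$ be the probability that it takes a flagged action after $(s,a)$. Let $\beta_a$ be the probability that it does so and that the first such action is taken at a bad state.

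**Lemma 5 (The survivors lose on average).** *Suppose that $s$ is unbalanced, that the estimates at $s$ are accurate to within $\eta$, and that $\beta_a\le\gamma$ for every $a$. Then some score $G$ has $\mathrm E\,G(f)\le-3\gamma$, where $f$ is uniform on $W$ and independent of the round.*

*Proof.* There are two cases.

*Case 1: $p_a\ge\eta/(2A)$ for some $a$.* Let $(x,y)$ be distributed as $(f_1,g_2)$, and run its play from $(s,a)$. If the first flagged action occurs at a state $u$, let $B$ be the reward collected before that action plus $\hat q(u,\sigma(u))$. If no flagged action occurs, let $B$ be the whole return. Let $p^i$ be the probability that $u$ exists, is good, and is owned by $\mathsf P_i$. Then $p^1+p^2=p_a-\beta_a$.

The play of $(x,\tilde y)$ can be coupled to agree with this play until $u$, and throughout if $u$ does not exist. Its expected return from $u$ is bounded as follows.

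- If $u$ is good and belongs to $\mathsf P_1$, that player takes a flagged action $a'$ and $\mathsf P_2$ switches to $\sigma_2$. By (6), the return is at most $\hat q(u,a')+\Delta\le\hat q(u,\sigma(u))-3\Delta$.
- If $u$ is good and belongs to $\mathsf P_2$, that player takes $\sigma(u)$ and continues with $\sigma_2$. The return is at most $\hat q(u,\sigma(u))+\Delta$.
- If $u$ is bad, the return is at most $\hat q(u,\sigma(u))+1$.

These bounds, and their counterparts for $(\tilde x,y)$, give

$$\mathrm E\,J_{(s,a)}(x,\tilde y)\le\mathrm EB-3\Delta p^1+\Delta p^2+\beta_a,$$

$$\mathrm E\,J_{(s,a)}(\tilde x,y)\ge\mathrm EB+3\Delta p^2-\Delta p^1-\beta_a.$$

Both $(f_1,g_2')$ and $(g_1,f_2)$ have the distribution of $(x,y)$. Subtracting, and using (7) and $2\Delta\le1$, we obtain

$$\mathrm E\,G^a(f)\le-2\Delta(p_a-\beta_a)+2\beta_a\le-\frac{\Delta\eta}{A}+3\gamma=-3\gamma.$$

*Case 2: $p_a<\eta/(2A)$ for every $a$.* Guarding an opponent changes a play only if that play contains a flagged action, and then it changes the return by at most one. So, for any action $\alpha$ chosen as a function of $f$ and $g$,

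$$\big|\mathrm E\,X_\alpha(f)-\mathrm E\,J_{(s,\alpha)}(f_1,g_2')\big|\le\sum_ap_a\le\frac\eta2.$$

The same bound holds for $Y_\alpha(f)$ and $J_{(s,\alpha)}(g_1,f_2)$. Since $f,g,g'$ are independent,

$$\mathrm E\,G^+(f)\le v(s)-q(s,\sigma(s))+\eta,\qquad\mathrm E\,G^-(f)\le\mathrm E\,q(s,g(s))-v(s)+\eta. \tag{8}$$

The state $s$ is unbalanced, so $\hat v(s)$ differs from $\hat q(s,\sigma(s))=\max_a\hat q(s,a)$ by more than $4\eta$. By the accuracy of the estimates, either

$$q(s,\sigma(s))>v(s)+2\eta\qquad\text{or}\qquad\max_aq(s,a)<v(s)-2\eta.$$

Accordingly, the first or the second bound in (8) is at most $-\eta\le-3\gamma$. ∎

*Proof of Theorem 2.*

**Failure events.** We exclude the following events.

(a) An estimate that is revealed has error greater than $\eta$.

(b) In Test, $\lceil\ell/\eta\rceil$ consecutive samples reveal no new state, although the move leaves the current $D_i\cup\{\bot\}$ with probability greater than $\eta$.

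(c) An overflow list formed with $K\ge\kappa_\epsilon$ contains no bad state.

(d) For some score $G$ in a duel, the average over rounds of $G(\pi^*)$, or of $|W|^{-1}\sum_{f\in W}G(f)$, differs from its expectation by more than $\gamma/2$.

(e) Step 3 of a duel returns no bad state, although $\beta_a>\gamma$ for some $a$.

Each individual opportunity for one of these events has conditional probability at most $2^{-\ell}$. For (a), this is Hoeffding's inequality, since an unrevealed estimate is independent of the run so far. For (d), it is Hoeffding's inequality conditional on the table, applied to sweeps without a size limit. For (c), it is Lemma 3. For (b) and (e), it follows from $(1-p)^{\ell/p}\le e^{-\ell}$.

A phase offers at most $\ell\cdot\mathrm{poly}(K,A,H,1/\epsilon)$ such opportunities. For large $C$, the failure probability in phase $k$ is therefore at most $\delta/(2k^2)$. These probabilities sum to less than $\delta$. Assume from now on that no failure occurs.

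**Correctness.** Excluding (a), every state found to be balanced is $\eta$-consistent. Excluding (b), a passed test meets the hypotheses of Lemma 1, because enlarging $D_i$ can only reduce the probability of leaving it. Since $7(H-1)\eta+\eta\le\Delta$, *every move that passes its test is good*.

At $z_0$, the left side of (1) is thus at most $2\Delta\le\epsilon$, for any extension of the returned tables. This argument does not use Assumption 1, so it proves part 1.

**Progress.** By Lemma 4 and the exclusion of (d), every average score of $\pi^*$ is at least $-2\xi-\gamma/2\ge-\gamma$. So $\pi^*$ is never deleted, and at most $\gamma^{-1}\ln|\Pi|$ phases shrink $W$.

Next, consider a duel without overflow in which $\beta_a\le\gamma$ for every $a$. By Lemma 5 and the exclusion of (a) and (d), some score averages at most $-5\gamma/2$ over rounds and survivors. If a fraction $\theta$ of $W$ is marked, that average is at least $-\theta-\gamma$. Hence $\theta\ge\gamma$, and $W$ shrinks. A duel that reaches step 3 therefore has $\beta_a>\gamma$ for some $a$, and its list contains a bad state by the exclusion of (e).

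Together with the exclusion of (c), this shows that every list formed with $K\ge\kappa_\epsilon$ contains a bad state. Some move at that state is not good and so fails its test. The inner loop thus cannot exit at line 12. It runs at most $H$ times, so it must end by shrinking $W$.

Consequently, $K$ is doubled only when $K<\kappa_\epsilon$. This gives $K<2\kappa_\epsilon$ throughout, which bounds the size of the returned tables.

**Samples.** The estimates at one state cost $c_0=O(AH\ell/\eta^2)$ samples.

A test makes $O(KA)$ runs of at most $\lceil\ell/\eta\rceil$ samples, since each run either discovers a state or completes a move. Including its estimates, a test costs $O(Kc_0)$.

A duel makes $O(A\ell/\gamma^2)$ sweeps of at most $2HK$ nodes, and so costs $O(AHKc_0\ell/\gamma^2)$. This also covers step 3.

A list has $O(A\ell/\gamma)$ states, because $H\le1/\gamma$. Testing all their moves costs $O(A^2Kc_0\ell/\gamma)$. This is within the bound for a duel, because $A\le1/\gamma$.

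The inner loop runs at most $H$ times, so a phase costs

$$O\big(KA^2H^3\ell^2/(\gamma^2\eta^2)\big).$$

There are $O(d/\gamma)$ phases that do not double $K$, and the budgets of the other phases sum to $O(\kappa_\epsilon)$. Substituting $\eta=\Theta(\epsilon/H)$ and $\gamma=\Theta(\epsilon^2/(AH))$ proves part 2. ∎

### A.4 Proof of Theorem 3

Associate a game with each binary $m\times n$ matrix. After the initial move, $\mathsf P_1$ either settles for payoff $1/2$ or selects a row through $\log_2m$ binary moves. In the second case, $\mathsf P_2$ selects a column through $\log_2n$ binary moves, and the last move pays the selected entry.

Freezing $\mathsf P_1$ leaves $O(n)$ reachable states, and freezing $\mathsf P_2$ leaves $O(m\log n)$. Hence $\kappa_\epsilon=O(n\log n)$ for every $\epsilon$.

We use the standard coupling argument for a two-level AND–OR tree. Let $B^0$ have one zero in each row, placed independently and uniformly among $u$ allowed columns. Let $B^i$ be obtained by changing the zero in row $i$ to a one. Run an algorithm on these games with the same random choices, stopping it after $T$ samples. We claim that

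$$\sum_{i=1}^m\mathrm P(\text{the runs on }B^0\text{ and }B^i\text{ differ})\le\frac{2T}{u}. \tag{9}$$

Fix the random choices and all rows other than $i$. On $B^i$, the algorithm examines a fixed sequence of $t_i$ distinct allowed entries of row $i$. The runs differ only if the zero is among these entries, which has probability $t_i/u$. On $B^0$, the algorithm follows the same sequence until it meets the zero. The expected number of entries that it examines in row $i$ is therefore at least

$$\sum_{j=1}^{t_i}\frac{u-j+1}{u}\ge\frac{t_i}2.$$

Summing over rows gives $\sum_i\mathrm E\,t_i\le2T$, which proves (9).

*Part 1.* Take all matrices with at most one zero per row. Let $\Pi$ contain one everywhere-optimal policy for each, so that $|\Pi|\le(n+1)^m$. In a $1/4$-saddle point, $\mathsf P_1$ must settle on $B^0$ and must select row $i$ on $B^i$. Each probability in (9) is thus at least $1/3$. With $u=n$, this gives $T\ge mn/6$.

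*Part 2.* Take $m=n$ and allow zeros only in the last $u=n/2$ columns. The family consists of the possible matrices $B^i$ with $i\ge1$. Let $\Pi=\{\pi^1,\dots,\pi^n\}$, where $\pi^i$ selects row $i$ for $\mathsf P_1$ and always takes the leftmost action for $\mathsf P_2$.

Define $Q^\dagger$ to be $1/2$ on the settling move and $1$ on every other move. Then $\pi^i$ is greedy for $Q^\dagger$. In the game $B^i$, the entries payable at states of its restricted set lie in row $i$ or in the first two columns, and all of them equal one. So $Q^\dagger$ satisfies the Bellman equation at every move of that set. It is a restricted fixed point, and $\pi^i$ is a saddle point.

A successful algorithm must output row $i$ on $B^i$. Its run on $B^0$ outputs at most one row. Averaging over $i$ and applying (9) gives

$$\frac23\le\frac1n+\frac{4T}{n^2}.$$

For $n\ge4$, it follows that $T\ge n^2/10$.

*Part 3.* Take $m=1$ and the $n$ matrices with exactly one zero. Let $\Pi$ contain one everywhere-optimal policy for each. Every $1/4$-greedy policy of $\mathsf P_1$ settles, and every $1/4$-greedy policy of $\mathsf P_2$ follows the path to the zero. So $|R(z_0,x)|=O(\log n)$ for all these policies.

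In a $1/4$-saddle point, the policy of $\mathsf P_2$ must select the zero. If the position of the zero is uniform, an algorithm with $T$ samples identifies it with probability at most $(T+1)/n$. Hence $T\ge2n/3-1$. ∎
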